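\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\hG}{\hat{\mathcal G}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Dose--Response Trees Do Not Need Sample Splitting:\\
Global Selection Leaves Local Inference Valid}
\author{Claude}
\date{Autonomous unpublished manuscript}

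\begin{document}
\maketitle

\begin{abstract}
Subgroups found by searching a data set are usually evaluated on held-out data, because
ordinary confidence intervals fail after selection. We prove that this precaution is
asymptotically unnecessary for dose--response curves under a continuous treatment. A greedy
tree can be grown on the full sample, and doubly robust intervals and simultaneous bands can be
computed on the same sample as if the tree had been prespecified. Their coverage,
\emph{conditional on the discovered tree}, converges to the nominal level. The result is uniform
over data-generating laws and allows far more candidate modifiers than observations. It needs
no margin condition, randomization, or widening, and it holds even when the tree is fitted to
pure noise. It follows from a general finite-sample theorem: a sequence of choices among $N$
noisily separated scores, each aggregating $m$ independent blocks of data, is nearly
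independent of any event that concerns one block, and of any union of such events. Pointwise
inference survives if $\log N=o(m)$, and simultaneous inference survives if
$\log N=o(m/\log^2m)$. Both thresholds are sharp. Finally, pointwise intervals remain valid at
all but a vanishing fraction of doses when the tree is chosen by an arbitrary rule.
\end{abstract}

\section{Introduction}

A study of effect heterogeneity has two tasks: to find subgroups that respond differently, and
to say with stated confidence how each of them responds. These tasks compete for data. A
subgroup is selected partly because of its noise, and the same noise then enters its estimate.
In parametric problems this persists in large samples, and the conditional law of the selected
estimate cannot be estimated uniformly consistently \citep{leeb2006}.

Several remedies are available, and each has a cost; see \citet{neufeld2026} for a review.
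Honest trees reserve part of the sample for inference \citep{athey2016}. Simultaneous methods
widen the intervals \citep{berk2013}. Selective methods adjust for the selection event
\citep{lee2016,neufeld2022}, and randomized methods also perturb the search
\citep{tian2018,zrnic2023,bakshi2026}. Unadjusted intervals are usually justified by showing
that the selected object is deterministic with high probability \citep{zhao2021,wang2026}. That
argument excludes weak signals and near ties, which are common in subgroup analysis.

For a continuous treatment, the response of a subgroup is a curve. Doubly robust inference for
a prespecified curve is well developed \citep{kennedy2017,takatsu2025}. Recently,
\citet{bargagli2026} proposed trees that discover subgroups by comparing such curves. Their
inference result is pointwise in the dose, concerns a fixed finite family of subgroups, and
requires an independent inference sample. They list the resulting loss of effective sample size,
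in both phases, among the limitations of the method. We ask whether this loss is necessary.

\subsection{Contributions}

First, we show that it is not (Theorem~\ref{thm:main}). With any of the three objectives of
\citet{bargagli2026}, the tree and its confidence bands can be computed from the same $n$
observations. The unadjusted bands have asymptotically exact coverage conditional on the tree,
simultaneously over doses and nodes. The tree need not converge to anything. One can even test
the discovered splits on the data that suggested them (Corollary~\ref{cor:fwer}).

Second, we identify the general principle behind this result (Theorem~\ref{thm:general}). It
applies to stagewise selection by empirical losses followed by local nonparametric inference,
and it involves neither trees nor causal structure. Its limits on the size of the search are
sharp, and they differ for intervals and for bands (Proposition~\ref{prop:sharp}).

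Third, we show what remains true when nothing is known about how the tree was chosen. Pointwise
intervals then have the right conditional coverage at all but a vanishing fraction of doses
(Theorem~\ref{thm:any}).

Proofs are in the Supplementary Materials. Appendix~\ref{app:related} credits the ideas they
borrow.

\section{Motivation}

\subsection{A Trial with $m$ Dose Levels}\label{sec:trial}

Consider a trial with $m\ge2$ dose levels and $q\ge2$ binary modifiers, arranged in a full
factorial design at each level. The outcomes are independent standard normal variables, so there
is no heterogeneity. Let $\xi_{sj}$ be the standardized difference, at dose $j$, between the two
subgroups defined by modifier $s$. The $\xi_{sj}$ are independent $N(0,1)$ variables. The analyst
selects
\begin{equation}\label{eq:trial}
\hat s=\arg\max_{s\le q}\sum_{j=1}^m\xi_{sj}^2
\end{equation}
and reports ordinary intervals for the selected difference curve.

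For a binary treatment, $m=2$, the coverage tends to zero as $q$ grows. For large $m$, however,
the winning sum exceeds its mean by an amount of order $\sqrt{m\log q}$, and this excess is spread
over $m$ doses. A continuous treatment analyzed with bandwidth $h$ resembles the case
$m\approx1/h$, so selection might have little effect at any one dose.

For a fixed number of candidates and one dose, a joint central limit theorem supports this
intuition. The real problem is harder in three ways. There are many candidates, with arbitrary
means and strong correlations, so one dose could break a near tie. Later splits are chosen
conditionally on earlier ones. Finally, a simultaneous band uses all of the data that selected
the tree.

\subsection{Research Questions}

\begin{itemize}
\item[(Q1)] Are unadjusted intervals and bands valid for a dose--response tree grown on the full
sample?
\item[(Q2)] What can be guaranteed if the tree is chosen by an unknown rule?
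\item[(Q3)] Which features of a search make it harmless, and how large can the search be?
\end{itemize}

\section{Methods}

\subsection{Problem Formulation}

We observe i.i.d.\ triples $(X_i,Z_i,Y_i)$, $i\le n$, of covariates, dose, and outcome. The
candidate modifiers form a subvector $V_i\in\mathbb R^q$ of $X_i$. The law of the data and the
dimension $q$ may depend on $n$. Curves are compared on $\cZ=[0,1]$, which lies in a fixed bounded
open interval $J$. Let $\mu(z,x)=\E[Y\mid Z=z,X=x]$, and let $\pi(z\mid x)$ be the conditional
density of the dose. Under consistency, unconfoundedness, and overlap, the curve of a subgroup
$\cL\subset\mathbb R^q$ is
\[
\theta(z\mid\cL)=\E[Y(z)\mid V\in\cL]=\E[\mu(z,X)\mid V\in\cL].
\]
Our proofs use only the last expression. We write $i\in\cL$ for $V_i\in\cL$ and $n_\cL$ for the
number of such units. The \emph{design} is the $\sigma$-field $\cF$ generated by all pairs
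$(X_i,Z_i)$.

\subsection{Pseudo-Outcomes and Objective Functions}

The nuisance functions are cross-fitted over a fixed number of deterministic folds. Let
$\hat\mu_i(t)$ and $\hat\pi_i(t)$ be the predictions of $\mu(t,X_i)$ and $\pi(t\mid X_i)$ from the
fit that excludes the fold of unit $i$. Put
\[
\hat e_i=\frac{Y_i-\hat\mu_i(Z_i)}{\hat\pi_i(Z_i)},\qquad
\hat\varpi_\cL(t)=\frac1{n_\cL}\sum_{i\in\cL}\hat\pi_i(t),\qquad
\hat m_\cL(t)=\frac1{n_\cL}\sum_{i\in\cL}\hat\mu_i(t).
\]
The estimate $\hat\theta(z\mid\cL)$ is the local linear regression of
$\hat\varpi_\cL(Z_i)\hat e_i+\hat m_\cL(Z_i)$ on $Z_i$ over $i\in\cL$, with kernel
$K_h(t)=K(t/h)/h$. This is the subgroup estimator of \citet{bargagli2026}, except that our kernel
has compact support and both node averages use out-of-fold predictions.

A split $s$ thresholds one modifier and divides a node $\cL$ into $\cL_1$ and $\cL_2$. Write
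$\hat d_s=\hat\theta(\cdot\mid\cL_1)-\hat\theta(\cdot\mid\cL_2)$. For a weight function $w_s$, the
three objectives of that paper are
\begin{gather*}
\hG_{L^2}(s)=\int_\cZ\hat d_s^{\,2}w_s,\qquad
\hG_{\rm AUC}(s)=\Big|\int_\cZ\hat d_sw_s\Big|,\\
\hG_{\rm FANOVA}(s)=\sum_{l=1}^2\frac{n_{\cL_l}}{n_\cL}
\int_\cZ\{\hat\theta(\cdot\mid\cL_l)-\hat\theta(\cdot\mid\cL)\}^2w_s .
\end{gather*}

\subsection{Algorithm}

For each tree $\psi$, let $\cC(\psi)$ be a nonempty collection of curves to be reported,
determined by $\psi$. Each $f\in\cC(\psi)$ is the curve of a node or the difference between the
curves of two sibling nodes, and $\hat f$ is its estimate. For the curve of $\cL$ put
$\chi_{fi}=(n/n_\cL)1\{i\in\cL\}$. For a difference of curves, take the difference of these
coefficients. Fix a nonempty closed set of doses $\cZ_0\subset\cZ$ and a $1/n$-net
$\cZ_n\subset\cZ_0$ with at most $n+1$ points.

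\begin{algo}[Full-sample discovery and inference]\label{alg}\leavevmode
\begin{enumerate}
\item \textbf{Discovery, on all $n$ units.} Starting from the root, split each node at a candidate
that maximizes $\hG$. Stop at depth $d_{\max}$, when no candidate remains, or, optionally, when the
maximum is at most a given number $\lambda_n$. Call the result $\hat\psi$.
\item \textbf{Inference, on the same units.} For $f\in\cC(\hat\psi)$, put
$\hat\sigma_f(z)^2=n^{-2}\sum_i\chi_{fi}^2K_h(Z_i-z)^2\hat e_i^2$. With independent $N(0,1)$
multipliers $\zeta_i$, let $\hat t$ be the $1-\alpha$ quantile, given the data and the tree, of
\[
\max_{f\in\cC(\hat\psi)}\max_{z\in\cZ_n}
\frac{|n^{-1}\sum_i\chi_{fi}K_h(Z_i-z)\hat e_i\zeta_i|}{\hat\sigma_f(z)} .
\]
Report $\hat f(z)\pm\hat t\,\hat\sigma_f(z)$ for $f\in\cC(\hat\psi)$ and $z\in\cZ_0$.
\end{enumerate}
\end{algo}

Step 2 ignores the search entirely. With one curve and one dose it is the Wald interval, and
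with $\cZ_0=\cZ$ it is the usual multiplier band. Let ${\rm Cover}(\psi,\cZ_0)$ be the event that
Step 2, applied to $\psi$, covers $f(z)$ for all $f\in\cC(\psi)$ and all $z\in\cZ_0$.

\subsection{Theoretical Properties}

\subsubsection{Regularity Conditions}

The kernel and the numbers $\alpha\in(0,1)$, $C_0$, $a$, $b>0$, and $d_{\max}\ge1$ are fixed. We
write $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian Orlicz
norms.

\begin{condition}[Data]\label{c:data}
For $z\in J$ and almost every $x$, we have $C_0^{-1}\le\pi(z\mid x)\le C_0$, the function
$\pi(\cdot\mid x)$ is $C_0$-Lipschitz, and $|\partial_z^l\mu(z,x)|\le C_0$ for $l=0,1,2$. Given
$(Z,X)=(z,x)$, the residual $Y-\mu(z,x)$ has variance at least $C_0^{-1}$ and $\psi_2$-norm at
most $C_0$.
\end{condition}

\begin{condition}[Kernel and bandwidth]\label{c:kernel}
$K$ is a symmetric Lipschitz density that vanishes outside $(-1,1)$, and $h=n^{-a}$ with
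$1/5<a<1/2$.
\end{condition}

\begin{condition}[Nuisance estimation]\label{c:nuis}
On $J$, the fitted functions are bounded by $C_0$ and are $C_0$-Lipschitz in the dose, and
$\hat\pi\ge C_0^{-1}$. With probability at least $1-\gamma_n$, for every fold and every $z\in J$,
the $L^2(P_X)$ errors of $\hat\mu(z,\cdot)$ and $\hat\pi(z\mid\cdot)$ are at most $r_\mu$ and
$r_\pi$. Here $r_\mu,r_\pi\ge n^{-1/2}$ satisfy
\[
r_\mu r_\pi\le n^{-1/2-b},\qquad r_\mu+r_\pi\le h^{1/2}n^{-b}.
\]
\end{condition}

Both inequalities hold, for some $b$ and all large $n$, if the two errors are polynomially smaller
than $n^{-1/4}$. The next two conditions involve a number $\Lambda\ge\log(nq)$, which may grow
with $n$.

\begin{condition}[Trees]\label{c:tree}
Trees have depth at most $d_{\max}$. Their thresholds are observed values of the modifiers, and
each node contains at least $n/\Lambda$ units.
\end{condition}

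\begin{condition}[Candidate splits]\label{c:cand}
The candidate list at each node and the weights $w_s$ are $\cF$-measurable, with
$\Lambda^{-1}\le w_s\le\Lambda$. Any two candidates at a node disagree on at least $n/\Lambda$
units, under either matching of their children.
\end{condition}

Condition~\ref{c:cand} does not restrict the curves or their gains. The analyst can enforce it
without looking at outcomes, by dropping any candidate that nearly duplicates an earlier one. It
allows binary modifiers, node medians, quantile grids of growing size, and density weights
estimated from the doses and truncated to the stated range.

\subsubsection{Inference after Greedy Discovery (Q1)}

\begin{theorem}[Sample splitting is unnecessary]\label{thm:main}
There are $c_0,c,C>0$, depending only on the fixed constants, with the following property. If
Conditions \ref{c:data}--\ref{c:cand} hold and $\Lambda\le n^{c_0}$, then Algorithm~\ref{alg}, with
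any of the three objectives, satisfies
\[
\E\Big|\Prob\big\{{\rm Cover}(\hat\psi,\cZ_0)\mid\hat\psi,\cF\big\}-(1-\alpha)\Big|
\le C(n^{-c}+\gamma_n).
\]
\end{theorem}

The bound is the same for every law satisfying the conditions. It therefore covers the absence
of heterogeneity, exact ties between population gains, and signals that shrink at any rate. The
number of modifiers may be exponential in a power of $n$. Compared with an equal split of the
sample, discovery uses twice as many units, and standard errors at a given bandwidth are smaller
by a factor of about $\sqrt2$.

\begin{corollary}[Testing the discovered splits]\label{cor:fwer}
In Theorem~\ref{thm:main}, let $\cC(\psi)$ contain all sibling differences and let $\cZ_0=\cZ$.
Declare that two siblings have different curves if their band does not contain the zero
function. Declare that they have different dose effects if it contains no constant function. The
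probability of any false declaration is at most $\alpha+C(n^{-c}+\gamma_n)$.
\end{corollary}

Indeed, no declaration is false on the coverage event.

\subsubsection{Inference after Arbitrary Discovery (Q2)}

\begin{theorem}[Any selection rule]\label{thm:any}
Suppose that Conditions \ref{c:data}--\ref{c:nuis} hold and $\Lambda\le n^{c_0}$. Let $\hat\psi$ be
any random tree that satisfies Condition~\ref{c:tree}, with arbitrary dependence on the data. Then
\[
\int_0^1\E\Big|\Prob\big\{{\rm Cover}(\hat\psi,\{z\})\mid\hat\psi,\cF\big\}-(1-\alpha)\Big|\,dz
\le C(n^{-c}+\gamma_n).
\]
\end{theorem}

This includes searches over all cutpoints, globally optimized trees, and trees edited by an
analyst who has seen the fitted curves. The average over doses cannot be removed, since an
arbitrary rule may pick the subgroup with the largest estimate at one particular dose.

\section{Global Selection and Local Inference (Q3)}\label{sec:general}

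Let $D_1,\dots,D_m$ be independent blocks of data. In Theorem~\ref{thm:main} a block consists of
the residuals in a short interval of doses, conditionally on the design.

\begin{definition}[Comparison procedure]
A \emph{comparison procedure} has $T$ rounds. In each round, the earlier choices determine a finite
nonempty menu of options, and one option is chosen. Options that follow different histories are
regarded as distinct, and there are at most $N\ge2$ options in total. Each option $s$ has a score
\[
G_s=\E G_s+\sum_{j=1}^mg_{sj},\qquad g_{sj}=g_{sj}(D_j),\quad \E g_{sj}=0 .
\]
An \emph{outcome} is a full sequence of choices $\omega=(s_1,\dots,s_T)$. It is
\emph{$\varepsilon$-greedy} if each $G_{s_t}$ is within $\varepsilon$ of the largest score on its
menu.
\end{definition}

\begin{condition}[Global and distinct scores]\label{c:global}
There are $\delta>0$ and $\kappa\in(0,1]$ such that, for every option $s$ and every other option
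$s'$ on the same menu,
\[
\sum_j\|g_{sj}\|_{\psi_1}^2\le1,\qquad \max_j\|g_{sj}\|_{\psi_1}\le\delta,\qquad
\Var(G_s-G_{s'})\ge\kappa .
\]
\end{condition}

The first inequality fixes the scale of each menu. The second says that no block dominates a
score. Some version of the third is needed, since otherwise two scores could differ only through
$D_1$. The means $\E G_s$ are unrestricted.

Suppose that each outcome $\omega$ comes with an event $E_\omega$, such as the failure of the band
that would be reported for it. For a random outcome $\hat\omega$, define
\begin{equation}\label{eq:Delta}
\Delta(E)=\sum_\omega\Prob(\hat\omega=\omega)\,
\big|\Prob(E_\omega\mid\hat\omega=\omega)-\Prob(E_\omega)\big| .
\end{equation}
This is the mean amount by which selection changes the probability of failure. Call the events
\emph{$k$-local} if each $E_\omega$ is a union of at most $k$ events, each determined by a single
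block. An interval that uses one block has $k=1$, and a band assembled from such intervals has
$k=m$.

\begin{theorem}[Global selection leaves local events unchanged]\label{thm:general}
Suppose that Condition~\ref{c:global} holds. Let $\hat\omega$ be any random outcome that is
$\varepsilon$-greedy with probability at least $1-\gamma$. Then, for all $k$-local events,
\[
\Delta(E)\le C_T\Big[\kappa^{-(T+1)}\sqrt{\log N}\,\big\{\delta\log(ek)+\varepsilon\big\}
\Big]^{1/2}+2\gamma,
\]
where $C_T$ depends only on $T$.
\end{theorem}

The proof introduces a randomized version of the search, which is never run. Its randomization is
strong enough to hide any single block. It is also weak enough that the randomized and the actual
search almost always agree, because the noise in the scores keeps the winner away from its
competitors.

\begin{corollary}[Empirical risk minimization]\label{cor:erm}
Let $n$ independent observations $O_i$ be grouped into $m$ blocks of size at most $An/m$. Suppose
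that each round minimizes $n^{-1}\sum_i\ell_s(O_i)$ plus a deterministic penalty, where
$|\ell_s|\le1$ and $n^{-1}\sum_i\Var\{\ell_s(O_i)-\ell_{s'}(O_i)\}\ge\kappa_0>0$ for distinct options
on a menu. Then $k$-local events satisfy
\[
\Delta(E)\le C(A,\kappa_0,T)\,\{\log N\cdot\log^2(ek)/m\}^{1/4}.
\]
\end{corollary}

Thus a search is harmless for intervals if $\log N=o(m)$, and for bands if
$\log N=o(m/\log^2m)$. Theorem~\ref{thm:general} cannot be improved in either respect.

\begin{prop}[Sharp thresholds]\label{prop:sharp}
Consider any sequence of the trials in Section~\ref{sec:trial}, with selection rule
\eqref{eq:trial}. Let $t_l$ solve $\{2\Phi(t_l)-1\}^l=1-\alpha$. Then
\begin{align*}
\Prob(|\xi_{\hat s1}|\le t_1)\to1-\alpha&\quad\text{if and only if}\quad\log q=o(m),\\
\Prob\big(\max_{j\le m}|\xi_{\hat sj}|\le t_m\big)\to1-\alpha
&\quad\text{if and only if}\quad\log q=o(m/\log^2m).
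\end{align*}
In particular, both coverages fail to converge to $1-\alpha$ if the number of doses is bounded.
\end{prop}

\section{Discussion}

A dose--response curve cannot be estimated at the root-$n$ rate, because only a vanishing fraction
of the sample is informative about each dose. The same fact protects inference from selection. A
splitting objective draws a little information from every dose. A confidence band, when it fails,
fails because of a few doses. Theorem~\ref{thm:general} shows that these two uses of the data are
asymptotically independent. With a binary treatment there is no such separation of scales.

The results have limits. They concern curve values and bands, and do not cover root-$n$ intervals
for integrated quantities such as the gain of the selected split. Theorem~\ref{thm:main} assumes a
fixed depth and excludes nearly identical candidates. We have not proved validity of bands for a
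search over all $n$ cutpoints, where only Theorem~\ref{thm:any} applies. The exponents $c_0$ and
$c$ are not optimized, and Proposition~\ref{prop:sharp} shows that the number of bandwidths in the
dose range must be large relative to the logarithm of the number of candidates. The county
analysis of \citet{bargagli2026} has a wide bandwidth and dependent observations, so we make no
claim about it.

\appendix
\bigskip
\begin{center}\large\textbf{Supplementary Materials}\end{center}

\section{Proofs for Section~\ref{sec:general}}

\subsection{Proof of Theorem~\ref{thm:general}}

Here $C$ and the constants in $O(\cdot)$ are absolute. Put
\[
\ell=\log(ek),\qquad y=\delta\ell+\varepsilon,\qquad x=\kappa^{-(T+1)}y\sqrt{\log N}.
\]
Since $\Delta(E)\le1$, we may assume $x\le1$. For a small constant $c_T>0$, set
$\beta=c_T\kappa\sqrt x/y$ and $\eta=2(T+1)\beta\delta$. Then
\begin{equation}\label{eq:small}
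\eta\ell\le2(T+1)c_T\,\kappa\sqrt x,\qquad\beta\varepsilon\le1,\qquad\beta\delta\le1,
\qquad\delta\sqrt{\log N}\le1 .
\end{equation}
On each menu, let $p_s$ be the probabilities proportional to $e^{\beta G_s}$. Given all the data,
draw $\tilde\omega=(\tilde s_1,\dots,\tilde s_T)$ round by round from these probabilities. A history
$u=(s_1,\dots,s_t)$ then has conditional probability $W_u=\prod_{r\le t}p_{s_r}$. We write
$s'\sim s$ if $s'$ is a different option on the menu of $s$.

\step{Step 1: The effect of one block.}
Fix $j$. For $\tau\in[0,1]$, a superscript $(\tau)$ means that $g_{sj}$ is replaced by
$\tau g_{sj}$ in every score. Let $R$ be a product of at most $T+1$ of the probabilities $p_s$. Then
$R^{(0)}$ does not depend on $D_j$. In this step, norms are taken over $D_j$ with the other blocks
fixed. We claim that
\begin{equation}\label{eq:tilt}
\|R^{(\tau)}/R^{(0)}-1\|_{L^\nu}\le C\nu\eta\qquad\text{for }1\le\nu\le1/(2\eta).
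\end{equation}
We have $p_s^{(\tau)}/p_s^{(0)}=e^{\beta\tau g_{sj}}/S$, where
$S=\sum_{s'}p^{(0)}_{s'}e^{\beta\tau g_{s'j}}$ and the sum is over the whole menu. Jensen's
inequality gives $|\log S|\le\log\sum_{s'}p^{(0)}_{s'}e^{\beta|g_{s'j}|}$. Since $\beta\delta\le1$,
a second application gives
\[
\exp\{|\log S|/(\beta\delta)\}\le\sum_{s'}p^{(0)}_{s'}e^{|g_{s'j}|/\delta}.
\]
The right side has mean at most $2$, so $\|\log S\|_{\psi_1}\le\beta\delta$. Hence
$U=\log(R^{(\tau)}/R^{(0)})$ has $\|U\|_{\psi_1}\le\eta$. Now \eqref{eq:tilt} follows from
$\|e^U-1\|_{L^\nu}\le\|U\|_{L^{2\nu}}\|e^{|U|}\|_{L^{2\nu}}$.

Let $F$ be a square-integrable function of $D_j$. By \eqref{eq:tilt} with $\nu=2$, we have
$\E[R^{(\tau)}F]=\E[R^{(0)}]\{\E F+O(\eta\|F\|_{L^2})\}$ and $\E R=\E[R^{(0)}]\{1+O(\eta)\}$.
For small $c_T$ these give
\begin{equation}\label{eq:factor}
\E[R^{(\tau)}F]=\E[R]\,\{\E F+O(\eta\|F\|_{L^2})\}.
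\end{equation}

\step{Step 2: The randomized choice is nearly deterministic given the data.}
Define
\[
f_t=\E[1-p_{\tilde s_t}]=\sum_{u=(s_1,\dots,s_t)}\ \sum_{s'\sim s_t}\E[W_up_{s'}].
\]
Fix $u=(s_1,\dots,s_t)$ and $j$. We have $\E[W_u^{(0)}g_{s_tj}]=0$ and
\[
\frac{d}{d\tau}W_u^{(\tau)}=\beta\sum_{r\le t}\sum_{s'\sim s_r}(W_up_{s'})^{(\tau)}
(g_{s_rj}-g_{s'j}).
\]
Multiply by $g_{s_tj}$, integrate over $\tau$, and apply \eqref{eq:factor} with
$F_j=g_{s_tj}(g_{s_rj}-g_{s'j})$. Condition~\ref{c:global} and the Cauchy--Schwarz inequality give
$\sum_j\|F_j\|_{L^2}\le C$. Summing over $j$, we obtain
\begin{equation}\label{eq:ibp}
\E[W_u(G_{s_t}-\E G_{s_t})]=\beta\sum_{r\le t}\sum_{s'\sim s_r}\E[W_up_{s'}]
\big\{\Cov(G_{s_t},G_{s_r}-G_{s'})+O(\eta)\big\}.
\end{equation}

Now sum over all histories $u$ of length $t$. The weights $W_u$ sum to one. By Bernstein's inequality
and \eqref{eq:small}, the left side is therefore at most
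\[
\E\max_s(G_s-\E G_s)\le C(\sqrt{\log N}+\delta\log N)\le2C\sqrt{\log N}.
\]
On the right, the weights of the terms with $r=t$ are symmetric in $(s_t,s')$ and sum to $f_t$.
Symmetrizing replaces each covariance by $\Var(G_{s_t}-G_{s'})/2\ge\kappa/2$. For each $r<t$, the
weights sum to $f_r$ and the covariances are bounded. Thus
\[
(\kappa/2-C\eta)f_t\le C\sqrt{\log N}/\beta+C\sum_{r<t}f_r .
\]
Choose $c_T$ so that $C\eta\le\kappa/4$. Induction on $t$ gives
\begin{equation}\label{eq:f}
\sum_{t\le T}f_t\le C_T'\kappa^{-T}\sqrt{\log N}/\beta=(C_T'/c_T)\sqrt x .
\end{equation}

\step{Step 3: The two searches agree.}
If $p_{\tilde s_t}>3/4$, the score of $\tilde s_t$ exceeds every other score on its menu by more than
$(\log3)/\beta>\varepsilon$. If this holds in all rounds, $\tilde\omega$ is the only
$\varepsilon$-greedy outcome. By Markov's inequality,
\begin{equation}\label{eq:agree}
\Prob(\hat\omega\ne\tilde\omega)\le\gamma+4\sum_{t\le T}f_t .
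\end{equation}

\step{Step 4: Local events under the randomized search.}
Fix $\omega$ and let $Q=\Prob(\cdot\mid\tilde\omega=\omega)$. After merging events on the same block
and relabeling, $E_\omega=\bigcup_{j\le k'}E_j$, where $k'\le k$ and $E_j$ is determined by $D_j$.
Put $P_j=\Prob(E_j)$. Under $Q$, the law of $D_j$ given the other blocks $D_{-j}$ has density
proportional to $W_\omega/W_\omega^{(0)}$ with respect to its original law. Apply H\"older's
inequality and \eqref{eq:tilt} with $\nu=2\ell$, as \eqref{eq:small} permits. This gives
\[
|Q(E_j\mid D_{-j})-P_j|\le C\eta\ell\,P_j^{1-1/(2\ell)}\le2C\eta\ell\,(P_j+1/k).
\]
The last step treats $P_j\ge1/k$ and $P_j<1/k$ separately and uses $k^{1/(2\ell)}\le2$.

Let $Q_j$ be the $Q$-probability that none of $E_1,\dots,E_j$ occurs, with $Q_0=1$. The last display
shows that $|Q_j-(1-P_j)Q_{j-1}|\le2C\eta\ell(P_j+1/k)$. Telescoping,
\[
|Q(E_\omega)-\Prob(E_\omega)|=\Big|Q_{k'}-\prod_{j\le k'}(1-P_j)\Big|
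\le2C\eta\ell\sum_{j\le k'}(P_j+1/k)\prod_{j<i\le k'}(1-P_i)\le4C\eta\ell,
\]
because $\sum_jP_j\prod_{i>j}(1-P_i)\le1$.

\step{Step 5: Conclusion.}
We can write $\Delta(E)=\sum_\omega|\E[1\{\hat\omega=\omega\}\{1_{E_\omega}-\Prob(E_\omega)\}]|$.
Replacing $\hat\omega$ by $\tilde\omega$ changes this sum by at most
$2\Prob(\hat\omega\ne\tilde\omega)$. After the replacement it is at most $4C\eta\ell$, by Step 4. The
theorem follows from \eqref{eq:small}, \eqref{eq:f}, and \eqref{eq:agree}. \qed

\subsection{Proof of Corollary~\ref{cor:erm}}

Multiply each penalized risk by $-\sqrt n/C$, for a large absolute constant $C$. By Hoeffding's
inequality, a block with $n_j$ observations has $\|g_{sj}\|_{\psi_1}\le\sqrt{n_j/n}$. Apply
Theorem~\ref{thm:general} with $\delta=\sqrt{A/m}$, $\kappa=\min(1,\kappa_0/C^2)$, and
$\varepsilon=\gamma=0$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

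For sufficiency, apply Theorem~\ref{thm:general} with $T=1$, $N=q$, and
$g_{sj}=(\xi_{sj}^2-1)/(C\sqrt m)$. Here $\delta=m^{-1/2}$ and $\kappa$ is a constant.

For necessity, pass to a subsequence on which the relevant ratio, $\log q/m$ or
$\log q\log^2m/m$, is bounded away from zero. We may also assume that $m$ is constant or tends to
infinity. Selection depends only on the lengths of independent Gaussian vectors. Hence
$(\xi_{\hat sj})_j$ has the law of $R\xi/\|\xi\|$, where $\xi\sim N(0,I_m)$ and $R^2$ is an
independent maximum of $q$ independent $\chi^2_m$ variables. Each coverage equals $\E\phi(R)$ for a
continuous, nonincreasing, nonconstant function $\phi$, and it would equal $1-\alpha$ if $q=1$. If
$m$ is constant, the coverage is at most its value for $q=2$, which is below $1-\alpha$.

Now let $m\to\infty$, so that $q\to\infty$. The $\chi_m^2$ density is at least $c/\sqrt m$ at $m$. Its
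logarithmic derivative at $y\ge m$ lies between $-(y-m+2)/(2m)$ and $0$. Integrating over an interval
of length $\sqrt m$ gives
\[
\Prob(\chi_m^2\ge m+x\sqrt m)\ge c\,e^{-(x+3)^2/4},\qquad x\ge0.
\]
At $x=\sqrt{\log q}$, this probability times $q$ tends to infinity. Since
$\|\xi\|^2/m=1+O_p(m^{-1/2})$, with probability tending to one we have
\[
R^2/\|\xi\|^2\ge1+\tfrac12\sqrt{\log q/m}.
\]
In the pointwise case the right side is at least $1+c'$ for some $c'>0$. The limiting coverage is
then at most $2\Phi(t_1/\sqrt{1+c'})-1<1-\alpha$. In the simultaneous case the right side is at
least $1+c'/\log m$. Since $t_m^2\sim2\log m$, Mills' ratio shows that dividing $t_m$ by
$(1+c'/\log m)^{1/2}$ multiplies the normal tail probability by $e^{c'}+o(1)$. The limiting
coverage is then at most $(1-\alpha)^{\exp(c')}<1-\alpha$. \qed

\section{Proofs for Dose--Response Trees}

\subsection{Notation and Cited Results}

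We take $n$ large, since the theorems are trivial for bounded $n$. We write $A\lesssim B$ or
$A=O(B)$ for $|A|\le\Lambda^CB$, and $A\gtrsim B$ for $A\ge\Lambda^{-C}B$. The constants $C,c>0$ may
change between lines and do not depend on $c_0$. We choose $c_0$ last, so that each of the finitely
many factors $\Lambda^Cn^{-c}$ below is at most $n^{-c/2}$. ``With high probability'' means with
probability at least $1-\gamma_n-C/n$.

Put $v=(nh)^{-1/2}$ and $r=r_\mu+r_\pi$. Condition~\ref{c:kernel} gives
$h^2+n^{-1/2}\le n^{-c}v$ and $nh\le h^{-4}$. Let $e_i=\{Y_i-\mu(Z_i,X_i)\}/\pi(Z_i\mid X_i)$. Only
residuals with $Z_i\in J$ appear below. Given $\cF$, these are independent and centered, with
bounded $\psi_2$-norms and variances bounded below. Define
\begin{gather*}
m_\cL(t)=\frac1{n_\cL}\sum_{i\in\cL}\mu(t,X_i),\qquad
\varpi_\cL(t)=\frac1{n_\cL}\sum_{i\in\cL}\pi(t\mid X_i),\\
\xi_\cL(z)=\frac1{n_\cL}\sum_{i\in\cL}K_h(Z_i-z)e_i .
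\end{gather*}
A \emph{box} is a set defined by at most $d_{\max}+1$ threshold constraints that contains at least
$n/(2\Lambda)$ units. Given the covariates, boxes induce at most $e^{C\Lambda}$ subsets of the
sample, and there are at most $e^{C\Lambda}$ trees. Union bounds over these objects, and over grids
of polynomial size, therefore cost only powers of $\Lambda$.

For a Lipschitz function $g$, put $\|g\|_h=\sup|g|+h\,{\rm Lip}(g)$. If $\nu$ is a signed measure and
$I$ is an interval of length at most $2h$, integration by parts gives
\begin{equation}\label{eq:abel}
\Big|\int_Ig\,d\nu\Big|\le2\|g\|_h\sup_{\text{intervals }I'\subset I}|\nu(I')|,
\end{equation}
where the norm may be computed on $I$. This inequality is deterministic, so $g$ may depend on the
data.

We use four published results. In (a) and (b), the $e_i$ are as above and we condition on $\cF$.
\begin{enumerate}
\item[(a)] For any matrix $A$, we have $\|e^\top Ae-\E e^\top Ae\|_{\psi_1}\le C\|A\|_F$. This
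follows from the Hanson--Wright inequality \citep[Theorem 1.1]{rudelson2013}.
\item[(b)] Let $U=\sum_ia_ie_i\in\mathbb R^p$ have coordinates of unit variance, with
$\|a_i\|_\infty\le\bar a$. The law of $\|U\|_\infty$ is within Kolmogorov distance
$C\{\bar a^2\log^7(pn)\}^{1/6}$ of its counterpart for a centered Gaussian vector with the same
covariance \citep[Proposition 2.1]{cck2017}.
\item[(c)] Consider two centered Gaussian vectors in $\mathbb R^p$ with unit variances whose
covariances differ entrywise by at most $\epsilon\le1/2$. The laws of their maximum norms are within
Kolmogorov distance $C\epsilon^{1/3}\log^{2/3}(2p/\epsilon)$ \citep[Theorem 2]{cck2015}.
\item[(d)] The distribution function of such a maximum norm is Lipschitz with constant
$C\sqrt{\log(2p)}$. This is Nazarov's inequality \citep[Lemma A.1]{cck2017}.
\end{enumerate}

\subsection{Helper Results}

\begin{lemma}[Uniform linearization]\label{lem:lin}
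\textup{(i)} On an $\cF$-measurable event of probability at least $1-C/n$, for every box $\cL$, every
interval $I\subset J$ of length at most $2h$, and every Lipschitz $g$,
\begin{equation}\label{eq:design}
\Big|\frac1{n_\cL}\sum_{i\in\cL,\,Z_i\in I}g(Z_i)-\int_Ig\,\varpi_\cL\Big|\lesssim hv\,\|g\|_h .
\end{equation}
\textup{(ii)} There are $\cF$-measurable functions $\bar\theta_\cL$, with
$|\bar\theta_\cL-m_\cL|\lesssim h^2$ on that event, such that with high probability, uniformly over
boxes and $z\in\cZ$,
\[
|\hat\theta(z\mid\cL)-\bar\theta_\cL(z)-\xi_\cL(z)|\lesssim n^{-1/2-c},\qquad
|\xi_\cL(z)|\lesssim v,\qquad|m_\cL(z)-\theta(z\mid\cL)|\lesssim n^{-1/2}.
\]
\end{lemma}

All later statements conditional on $\cF$ are made on the event in (i).

\begin{proof}
\textbf{Step 1: Concentration.}
Condition on the covariates. Bernstein's inequality and a union bound give \eqref{eq:design} for
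$g=1$ and intervals with endpoints on a grid of mesh $1/n$. Monotonicity extends this to all
intervals, and \eqref{eq:abel} gives (i). With high probability, each grid cell also contains $O(1)$
doses and $\max_i(|e_i|+|\hat e_i|)\lesssim1$.

Fix the dose and the variables and directions that define a box. The functions $1_\cL$ and
$1_\cL\,\mu(z,\cdot)$ then form bounded VC-subgraph classes of bounded index. Their uniform empirical
deviations have sub-Gaussian tails at scale $n^{-1/2}$. A union bound over variables, directions, and
a grid of doses gives the last bound in (ii).

Next, work fold by fold, given the training data. Bernstein's inequality on a grid of doses and
Lipschitz continuity show that, with high probability, for all $t\in J$,
\begin{equation}\label{eq:emp}
\frac1n\sum_i\{\hat\mu_i(t)-\mu(t,X_i)\}^2\lesssim r_\mu^2,\qquad
\frac1n\sum_i\{\hat\pi_i(t)-\pi(t\mid X_i)\}^2\lesssim r_\pi^2 .
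\end{equation}
Let $\Gamma_i(t)$ be the sum of the two absolute errors for unit $i$. Then
$|\hat e_i-e_i|\le C(1+|e_i|)\Gamma_i(Z_i)$. Define
$\nu_\cL(I)=n_\cL^{-1}\sum_{i\in\cL,Z_i\in I}e_i$, define $\hat\nu_\cL$ in the same way from
$\hat e_i$, and put
\[
\rho_\cL(t)=\frac1{n_\cL}\sum_{i\in\cL}\{\mu(t,X_i)-\hat\mu_i(t)\}
\frac{\pi(t\mid X_i)}{\hat\pi_i(t)} .
\]
Condition on all covariates and on the training data of one fold. The variables
$1\{Z_i\in I\}(\hat e_i-e_i)$ in that fold are independent, and their means are the corresponding
terms of $n_\cL\int_I\rho_\cL$. For $l\ge2$, their absolute moments of order $l$ sum to at most
$l!\,C^l\int_I\sum_i\Gamma_i^2$, with the sum taken over the fold. Bernstein's inequality therefore
gives the second of the following bounds, and the other two follow in the same way:
\begin{equation}\label{eq:nu}
|\nu_\cL(I)|\lesssim hv,\qquad
\Big|\hat\nu_\cL(I)-\nu_\cL(I)-\int_I\rho_\cL\Big|\lesssim hv(r+v),\qquad
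\frac1n\sum_{Z_i\in I}\Gamma_i(Z_i)\lesssim h(r+v).
\end{equation}
They hold with high probability for all boxes and all $I\subset J$ of length at most $2h$. Moving the
endpoints of $I$ to the grid costs $O(1/n)=O(hv^2)$. The first bound and \eqref{eq:abel} give
$|\xi_\cL|\lesssim v$.

\step{Step 2: The equivalent kernel.}
Fix $\cL$ and $z$. By \eqref{eq:design}, the local linear design matrix equals
$\varpi_\cL(z)\,{\rm diag}(1,\int t^2K(t)\,dt)+O(h+v)$. The smoother therefore has weights
$\tilde K(Z_i)/n_\cL$, where
\[
\tilde K(t)=K_h(t-z)\{A_0+A_1(t-z)/h\},\qquad|A_0-1/\varpi_\cL(z)|+|A_1|\lesssim h+v .
\]
Put $\bar\theta_\cL(z)=n_\cL^{-1}\sum_{i\in\cL}\tilde K(Z_i)m_\cL(Z_i)$. The weights reproduce affine
functions and have absolute sum $O(1)$, so $|\bar\theta_\cL-m_\cL|\lesssim h^2$. By \eqref{eq:emp}, we
have $|\hat\varpi_\cL-\varpi_\cL|\lesssim r_\pi$ and $|\hat m_\cL-m_\cL|\lesssim r_\mu$. These
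functions are Lipschitz, so
\begin{equation}\label{eq:norms}
\|\tilde K\hat\varpi_\cL-K_h(\cdot-z)\|_h+\|\tilde K(\hat m_\cL-m_\cL)\|_h\lesssim(h+v+r)/h .
\end{equation}

\step{Step 3: The expansion.}
By definition,
$\hat\theta(z\mid\cL)=\int\tilde K\hat\varpi_\cL\,d\hat\nu_\cL
+n_\cL^{-1}\sum_{i\in\cL}\tilde K(Z_i)\hat m_\cL(Z_i)$.
Using \eqref{eq:abel}, \eqref{eq:design}, \eqref{eq:nu}, and \eqref{eq:norms}, we obtain
\[
\hat\theta(z\mid\cL)=\bar\theta_\cL(z)+\xi_\cL(z)
+\int\tilde K\{\hat\varpi_\cL\rho_\cL+\varpi_\cL(\hat m_\cL-m_\cL)\}+O\{v(h+v+r)\}.
\]
The expression in braces under the integral equals
\[
\hat\varpi_\cL\,(\rho_\cL+\hat m_\cL-m_\cL)+(\varpi_\cL-\hat\varpi_\cL)(\hat m_\cL-m_\cL).
\]
Here $\rho_\cL+\hat m_\cL-m_\cL$ is the node average of $(\mu-\hat\mu_i)(\pi/\hat\pi_i-1)$. Both terms
are thus $O(r_\mu r_\pi)$, by \eqref{eq:emp} and the Cauchy--Schwarz inequality. Conditions
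\ref{c:kernel} and \ref{c:nuis} give $v(h+v+r)+r_\mu r_\pi\lesssim n^{-1/2-c}$.
\end{proof}

For $f\in\cC(\psi)$, put $\xi_f(z)=n^{-1}\sum_i\chi_{fi}K_h(Z_i-z)e_i$ and
$\sigma_f(z)^2=\Var\{\xi_f(z)\mid\cF\}$. Define
\[
M_\psi=\max_{f\in\cC(\psi)}\max_{z\in\cZ_n}|\xi_f(z)|/\sigma_f(z).
\]

\begin{lemma}[Calibration for prespecified trees]\label{lem:cal}
There are $\cF$-measurable numbers $t_\psi^\pm$ such that
$|\Prob(M_\psi\le t_\psi^\pm\mid\cF)-(1-\alpha)|\le n^{-c}$ for every tree $\psi$. With high
probability, for all trees at once,
\[
M_\psi\le t^-_\psi\ \Longrightarrow\ {\rm Cover}(\psi,\cZ_0)\ \Longrightarrow\ M_\psi\le t_\psi^+ .
\]
The constants do not depend on $\cZ_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:design}, $v\lesssim\sigma_f(z)\lesssim v$. Apply Bernstein's inequality to
$e_i^2-\E[e_i^2\mid\cF]$, and the last bound in \eqref{eq:nu} to $\hat e_i^2-e_i^2$. With high
probability, for all curves $f,f'$ and all $z,z'\in\cZ_n$,
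\[
n^{-2}\sum_i\chi_{fi}\chi_{f'i}K_h(Z_i-z)K_h(Z_i-z')\{\hat e_i^2-\E[e_i^2\mid\cF]\}
\lesssim v^2(r+v).
\]
Thus estimated variances have relative error $O(n^{-c})$, and estimated correlations have error
$O(n^{-c})$. Moving $z$ by $1/n$ changes $\xi_f$ and $\hat\sigma_f$ by $O(v^2)$, because $O(nh)$
coefficients each change by $O(n^{-2}h^{-2})$. Lemma~\ref{lem:lin} gives
$|\hat f-f-\xi_f|\lesssim n^{-c}v$. Hence
\begin{equation}\label{eq:Mhat}
\max_{f\in\cC(\psi)}\sup_{z\in\cZ_0}|\hat f(z)-f(z)|/\hat\sigma_f(z)=M_\psi+O(n^{-c}).
\end{equation}
Let $F_\psi$ be the distribution function, given $\cF$, of the Gaussian counterpart of $M_\psi$. By
(b), with $\bar a\lesssim v$, it is within $O(n^{-c})$ of that of $M_\psi$. By (c), the critical value
for $\psi$ satisfies $F_\psi(\hat t)=1-\alpha+O(n^{-c})$. By (d), this remains true when $\hat t$ is
shifted by the error in \eqref{eq:Mhat}. Let $t^\pm_\psi$ be quantiles of $F_\psi$ at the levels
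$1-\alpha\pm n^{-c/3}$, and decrease $c$.
\end{proof}

Let $H=8h\lceil h^{-1/10}\rceil$. An \emph{$H$-partition} divides the line into consecutive intervals
of length $H$. Its blocks $D_j$ collect the residuals $e_i$ whose doses lie in the same interval.
There are $O(1/H)$ blocks, and they are independent given $\cF$.

\begin{lemma}[The tree search is a comparison procedure]\label{lem:score}
Fix an $H$-partition. Given $\cF$, there is a comparison procedure with $T=2^{d_{\max}}-1$ rounds
whose outcomes encode trees and which satisfies Condition~\ref{c:global} with
\[
\log N\lesssim1,\qquad\kappa\gtrsim1,\qquad\delta\lesssim n^{-c}.
\]
With high probability, the choices of Algorithm~\ref{alg} form an $\varepsilon$-greedy outcome, where
$\varepsilon\lesssim n^{-c}$.
\end{lemma}

\begin{proof}
Visit the possible internal nodes in breadth-first order. The options at a node are its candidate
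splits. If minimum-gain stopping is used, we add an option ``stop'' with constant score $\lambda_n$.
Rounds with nothing to choose have one option with score zero. Then $\log N\lesssim1$. Steps 1--4
treat the $L^2$ objective at a node $\cL$, and all bounds are uniform over nodes.

\step{Step 1: The scale of the menu.}
For a split $s$ with children $\cL_1,\cL_2$, put
\[
d_s=m_{\cL_1}-m_{\cL_2},\qquad\bar d_s=\bar\theta_{\cL_1}-\bar\theta_{\cL_2}=d_s+O(h^2),\qquad
\xi_s=\xi_{\cL_1}-\xi_{\cL_2}.
\]
Let $\chi_{si}$ be the coefficients of this difference curve. They are constant on each child, have
opposite signs on the two children, and satisfy $1\le|\chi_{si}|\le\Lambda$ on $\cL$. Define
$B_s=\|d_s\|_{L^2(\cZ)}+v$, and let $B$ be the largest $B_s$ at the node.

By Lemma~\ref{lem:lin}, there is $C_1$ such that, with high probability,
$\hG(s)\le\Lambda^{C_1}B_s^2$ for all $s$, and $\hG(s)\ge\Lambda^{-C_1}B_s^2$ whenever
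$B_s\ge\Lambda^{C_1}v$. On this event, a split with $B_s<\Lambda^{-C_1}B$ loses to the split that
attains $B$. We delete such splits from the menu, which is an $\cF$-measurable operation. All
remaining splits have $B_s\gtrsim B$.

Smoothness prevents $d_s$ from concentrating on one block. Let $z\in[-h,1+h]$ and $h\le t\le1$. Within
distance $2t$ of $z$, the function $d_s$ is within $Ct^2$ of an affine function. Equivalence of norms
on affine functions gives $|d_s(z)|\le C(t^{-1/2}\|d_s\|_{L^2(\cZ)}+t^2)$. Take $t=\min(1,B^{2/5})$
and use $B\ge v\ge h^2$ to get
\begin{equation}\label{eq:spike}
\sup_{[-h,1+h]}|d_s|+\sup_\cZ|\bar d_s|\lesssim B^{4/5}\le B(nh)^{1/10}\le Bh^{-2/5}.
\end{equation}

\step{Step 2: An additive score.}
Define
\[
u_s(t)=\int_\cZ w_s(z)\bar d_s(z)K_h(t-z)\,dz,\qquad
Q_s(t,t')=\int_\cZ w_s(z)K_h(t-z)K_h(t'-z)\,dz.
\]
Then $\|u_s\|_h\lesssim B(nh)^{1/10}$ and $\|Q_s(t,\cdot)\|_h\lesssim1/h$, and $Q_s(t,t')=0$ if
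$|t-t'|\ge2h$. By Lemma~\ref{lem:lin}, $\hG(s)$ is within $O(Bn^{-1/2-c})$ of
\[
\int_\cZ w_s(\bar d_s+\xi_s)^2=\int_\cZ w_s\bar d_s^{\,2}+\frac2n\sum_i\chi_{si}u_s(Z_i)e_i
+\frac1{n^2}\sum_{i,l}\chi_{si}\chi_{sl}Q_s(Z_i,Z_l)e_ie_l .
\]
Define $G_s$ from the right side by replacing the terms with $i=l$ by their conditional means and
deleting the pairs that lie in different blocks. Then $G_s$ is additive over blocks.

Each coefficient of the double sum is $O(n^{-2}h^{-1})$. There are at most $n$ diagonal terms and
$O\{(nh)^2/H\}$ nonzero deleted terms. The change is thus a centered quadratic form whose squared
Frobenius norm is $O\{(v^2+h/H)v^2/n\}$. By (a) and a union bound, with high probability,
\begin{equation}\label{eq:approx}
|\hG(s)-G_s|\lesssim n^{-c}B/\sqrt n .
\end{equation}

\step{Step 3: Contributions of the blocks.}
The linear part of a block has squared $\psi_1$-norm $O\{n^{-2}\sum_iu_s(Z_i)^2\}$, where the sum is
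over its $O(nH)$ units. By \eqref{eq:spike}, this is $O(Hh^{-4/5}B^2/n)=O(h^{1/10}B^2/n)$. The total
over blocks is $O(B^2/n)$, because
\[
u_s(t)^2\lesssim\int_\cZ K_h(t-z)\bar d_s(z)^2dz\qquad\text{and}\qquad
\frac1n\sum_iK_h(Z_i-z)\lesssim1.
\]
The quadratic part of a block has $O(nH\cdot nh)$ nonzero coefficients. By (a), its squared
$\psi_1$-norm is $O(Hv^2/n)$. Hence
\begin{equation}\label{eq:upper}
\max_j\|g_{sj}\|^2_{\psi_1}\lesssim h^{1/10}B^2/n,\qquad\sum_j\|g_{sj}\|_{\psi_1}^2\lesssim B^2/n .
\end{equation}

\step{Step 4: Distinct options have distinct noise.}
Two splits $s\ne s'$ divide $\cL$ into a two-by-two table, with rows given by $s$ and columns by $s'$.
Call a cell large if it has at least $n/(2\Lambda)$ units. By Conditions \ref{c:tree} and
\ref{c:cand}, every row, column, and diagonal contains a large cell. If no column contained two, there
would be exactly two large cells, lying on one diagonal, which is impossible. So there are boxes
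$A,A'$ on which $\chi_{s'}$ takes the same value, while the two values of $\chi_s$ differ by at least
$2$. If $s'$ is ``stop'', set $\chi_{s'}=u_{s'}=Q_{s'}=0$ and let $A,A'$ be the children of $s$.

Let $u,u'$ be Lipschitz functions supported on an interval $I\subset J$ with $|I|\ge h$. Apply
\eqref{eq:design} to $A$ and $A'$ on $O(|I|/h)$ subintervals, and use
$(x-y)^2+(x'-y)^2\ge(x-x')^2/2$. This gives
\begin{equation}\label{eq:sep}
\frac1n\sum_{l\in\cL}\{\chi_{sl}u(Z_l)-\chi_{s'l}u'(Z_l)\}^2
\ge\Lambda^{-C}\int u^2-\Lambda^Cv\,|I|\,(\|u\|_h+\|u'\|_h)^2 .
\end{equation}
The linear and quadratic parts of $G_s-G_{s'}$ are uncorrelated, because the latter has no diagonal
terms. We show that one of them has variance $\gtrsim B^2/n$.

Suppose first that $\|d_s\|_{L^2(\cZ)}\ge v$, so that $\|d_s\|_{L^2(\cZ)}\gtrsim B$. Since
$K_h*d_s=d_s+O(h^2)$ on $\cZ$ and $h^2\le n^{-c}B$,
\[
\int u_sd_s=\int_\cZ w_s\bar d_s\,(K_h*d_s)=\int_\cZ w_sd_s^2+O(h^2B)\gtrsim B^2 .
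\]
By \eqref{eq:spike}, $\|d_s\|_{L^2[-h,1+h]}\lesssim B$. The Cauchy--Schwarz inequality then gives
$\int u_s^2\gtrsim B^2$. Apply \eqref{eq:sep} to $u_s$ and $u_{s'}$. The error term is
$O\{B^2(nh)^{-3/10}\}$, so the linear part has variance $\gtrsim B^2/n$.

Otherwise $B\lesssim v$. By \eqref{eq:design}, there are $\gtrsim n$ units $i\in\cL$ whose dose lies in
$[h,1-h]$ and is at least $2h$ from every block boundary. No nonzero off-diagonal term involving such a
unit was deleted. For each of them, apply \eqref{eq:sep} to $u=\chi_{si}Q_s(Z_i,\cdot)$ and
$u'=\chi_{s'i}Q_{s'}(Z_i,\cdot)$, with $|I|=4h$. We have $|\int u|\ge1/\Lambda$, so
$\int u^2\gtrsim1/h$. The error term and the excluded summand $l=i$ are both $O(v/h)$. The quadratic
part therefore has variance $\gtrsim n^{-4}\cdot n\cdot n/h=v^2/n$. In both cases,
\begin{equation}\label{eq:lower}
\Var(G_s-G_{s'}\mid\cF)\gtrsim B^2/n .
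\end{equation}
Divide all scores on the menu by $\Lambda^CB/\sqrt n$, with $C$ large enough for \eqref{eq:upper} to
give $\sum_j\|g_{sj}\|_{\psi_1}^2\le1$. Then \eqref{eq:approx}, \eqref{eq:upper}, and \eqref{eq:lower}
prove the lemma for the $L^2$ objective.

\step{Step 5: FANOVA and AUC.}
With $p=n_{\cL_1}/n_\cL$, completing the square gives
\[
\hG_{\rm FANOVA}(s)=p(1-p)\hG_{L^2}(s)+\int_\cZ w_s
\{\hat\theta(\cdot\mid\cL)-p\hat\theta(\cdot\mid\cL_1)-(1-p)\hat\theta(\cdot\mid\cL_2)\}^2 .
\]
The factor $p(1-p)\gtrsim1$ can be absorbed into $w_s$. The combination in braces vanishes when
$\hat\theta$ is replaced by $\xi$ or by $m$. By Lemma~\ref{lem:lin}, it equals an $\cF$-measurable
function of size $O(h^2)$ plus $O(n^{-1/2-c})$. The last integral is therefore $O(v^2)$, so Step 1 is
unaffected. It is also within $O(Bn^{-1/2-c})$ of an $\cF$-measurable number, which we add to $G_s$.

For AUC, replace each split by two options $(s,\pm)$, with scores
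$\pm\int_\cZ w_s(\bar d_s+\xi_s)$, and delete none. These scores are additive over blocks and are within
$O(n^{-1/2-c})$ of $\pm\int_\cZ w_s\hat d_s$. Their random parts are
$n^{-1}\sum_i\chi_{si}u_s(Z_i)e_i$, now with $u_s(t)=\pm\int_\cZ w_s(z)K_h(t-z)\,dz$. Here
$\|u_s\|_h\lesssim1$ and $\int u_s^2\gtrsim1$. Thus \eqref{eq:upper} holds with $B=1$, and so does
\eqref{eq:lower}, by \eqref{eq:sep}. The difference between $(s,+)$ and $(s,-)$ is twice a single score,
so its variance is bounded below as in the comparison with ``stop''.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Step 1: Reduction to the oracle statistic.}
Condition on $\cF$. Fix one of the two signs in Lemma~\ref{lem:cal} and let
$E_\psi=\{M_\psi>t^\pm_\psi\}$. Define $\Delta(E)$ by \eqref{eq:Delta}, with trees in place of outcomes.
By Lemma~\ref{lem:cal}, it suffices to prove for both signs that
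\begin{equation}\label{eq:goal}
\E\,\Delta(E)\le C(n^{-c}+\gamma_n).
\end{equation}
Lemma~\ref{lem:score} and Theorem~\ref{thm:general} give this bound for any family of events that is
$k$-local, with $k\le n$, for some $H$-partition. To see this, let $\gamma$ be the conditional
probability that the choices of Algorithm~\ref{alg} do not form an $\varepsilon$-greedy outcome. Then
$\E\gamma\le\gamma_n+C/n$. On that exceptional event we may substitute any outcome, which changes $\Delta$
by at most $2\gamma$. Merging outcomes that encode the same tree cannot increase $\Delta$.

\step{Step 2: Block boundaries.}
The events $E_\psi$ are not quite local, since a kernel window can straddle two blocks. For
$o=0,\dots,H/(4h)-1$, consider the $H$-partition with boundaries $4ho+H\mathbb Z$. Write
$E_\psi=E'_{\psi,o}\cup E''_{\psi,o}$. Here $E''_{\psi,o}$ is the event of an exceedance at a point of
$\cZ_n$ within $h$ of a boundary, and $E'_{\psi,o}$ is the event of an exceedance at any other point. The
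events $E'_{\psi,o}$ are local for this partition. The events $E''_{\psi,o}$ are local for the partition
shifted by $H/2$. By the triangle inequality,
\begin{equation}\label{eq:bd}
\Delta(E)\le\Delta(E'_{\cdot,o})+\Delta(E''_{\cdot,o})
+2\sum_\psi\Prob(\hat\psi=\psi\mid\cF)\,\Prob(E''_{\psi,o}\mid\cF).
\end{equation}
Step 1 controls the first two terms. For a fixed $\psi$, the events $E''_{\psi,o}$ with different $o$
involve disjoint sets of residuals. They are therefore independent, and each is contained in $E_\psi$.
Hence
\[
\sum_o\Prob(E''_{\psi,o}\mid\cF)\le-\log\{1-\Prob(E_\psi\mid\cF)\}\le C.
\]
Averaging \eqref{eq:bd} over $o$ bounds its last term by $Ch/H\le Ch^{1/10}$. This proves
\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

Condition on $\cF$. Let $E_\psi(z)=\{M_\psi>t_\psi^\pm\}$ be the event from Lemma~\ref{lem:cal} with
$\cZ_0=\{z\}$. As above, it suffices to bound $\int_0^1\Delta\{E(z)\}\,dz$ for each sign. Fix
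$z_0\in[0,2h)$. There are at most $1/h$ doses $z_j=z_0+2hj$ in $[0,1]$. The events $E_\psi(z_j)$ are
determined by the residuals $D_j$ whose doses lie in $(z_j-h,z_j+h)$, and these blocks are independent.
Independence implies that the mutual informations satisfy
\[
\sum_jI(D_j;\hat\psi)\le I\{(D_j)_j;\hat\psi\}\le\log(\text{number of trees})\le C\Lambda.
\]
The inequalities of Pinsker and Jensen give $\Delta\{E(z_j)\}\le\{I(D_j;\hat\psi)/2\}^{1/2}$. By the
Cauchy--Schwarz inequality, $\sum_j\Delta\{E(z_j)\}\le(C\Lambda/h)^{1/2}$. Integrating over $z_0$ gives
\[
\int_0^1\Delta\{E(z)\}\,dz\le2(C\Lambda h)^{1/2}\le n^{-c}.
\]
This proves the theorem. \qed

\section{Further Comparison with Existing Approaches}\label{app:related}

\textit{Privacy and stability.}
The randomized search in the proof of Theorem~\ref{thm:general} is the exponential mechanism of
\citet{mcsherry2007}. The principle that insensitivity to individual observations limits selection bias is
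due to \citet{dwork2015}. \citet{zrnic2023} and \citet{bakshi2026} randomize the selection and then correct
the intervals. Here the protected unit is a block of doses, the randomization occurs only in the proof, and
the intervals are not corrected.

\textit{Near ties.}
Identity \eqref{eq:ibp} is an approximate integration by parts of the kind used for spin glasses, where it
relates the mean energy to the overlap of two replicas \citep{carmona2006}. \citet{belloni2024} prove
anti-concentration for the difference of two Gaussian maxima under pairwise correlation conditions, and
derive a central limit theorem for a discrete maximizer. That is the closest result we know to Steps 2 and 3
of our proof. Our argument avoids Gaussian approximation and handles successive choices, and it reaches the
thresholds of Proposition~\ref{prop:sharp}.

\textit{Sums and maxima.}
The asymptotic independence of one sum and one maximum is classical \citep[see][]{hsing1995}. The
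simultaneous part of Theorem~\ref{thm:general} can be viewed as a version for a maximizer over exponentially
many sums, in which the maximizer also decides which maximum is examined.

\textit{Information bounds.}
\citet{russo2016} bound selection bias by mutual information, and \citet{bu2020} decompose such bounds over
independent observations. Theorem~\ref{thm:any} applies this decomposition to dose windows. It controls only
an average over doses, so it does not give the prespecified doses or the bands of Theorem~\ref{thm:main}.

\textit{Inference for discovered subgroups.}
\citet{neufeld2022} and \citet{leon2026} adjust inference for scalar parameters of discovered subgroups.
\citet{wang2026} obtain unadjusted pointwise intervals for grouped curves under consistent selection, and
note that their guarantee is not uniform near a selection boundary. Theorem~\ref{thm:main} is uniform and
does not require consistent selection.

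\end{document}
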